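# The Accuracy Cost of Weakness Revisited: A Short Proof for Fixed-Segment Weak Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Presence labels on fixed-length segments are cheap to collect, but they misplace the boundaries of events. Martinsson, Virtanen, Sandsten and Mogren (2025) determined the expected accuracy of such labels, the segment length that maximizes it, and the value of the maximum. We give a short, self-contained proof of these results for the full range of parameters. The expected accuracy follows from a comparison with an annotator who always answers "present", which leaves one linear function to integrate. Completing one square then gives the optimal length, its uniqueness and the maximum accuracy together. The proof needs no differentiation or computer algebra, and it does not ask whether the event or the segment is longer.

## 1 Introduction

Sound event models benefit from labels with precise timing (Hershey et al., 2021), but marking onsets and offsets is demanding work. A common alternative is to cut a recording into segments of equal length and ask only whether each segment contains the target sound. This is fixed-length (FIX) weak labeling. Long segments attach presence labels to background audio, while short segments may contain too little of an event for it to be recognized.

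Martinsson et al. (2025) quantify this trade-off in four main theorems. The first gives the expected label accuracy in closed form. The other three give the best segment length, the accuracy it achieves and the number of queries it requires. Their proof divides the graph of the accuracy into trapezoids, separately for each ordering of the event and segment lengths. It then locates a critical point, compares it with the boundary values, and simplifies a quotient of radicals.

This paper proves the same four theorems more simply. Its contributions are:

- A derivation of the expected label accuracy from the total overlap between event and segment, with a correction on two end intervals.
- A single identity that replaces the critical point calculation, the boundary analysis and the evaluation of the maximum.

The model and the theorems are due to Martinsson et al. We add no assumptions to the four theorems and use none of their intermediate results. The complete argument is in Appendix A.

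## 2 Problem Setting

We recall the model of Martinsson et al. (2025), keeping their notation.

### 2.1 The Data Distribution

Fix an event length $d_e>0$ and a query length $d_q>0$, and put $L=d_e+d_q$. The query segment is $q=(0,d_q)$, and the event that ends at time $t$ is $e_t=(t-d_e,t)$. The two meet when $0<t<L$. Given that they meet, the offset $t$ is taken to be uniform on $[0,L]$. We write

$$x(t)=|e_t\cap q|$$

for the length of the overlap.

### 2.2 The Annotator Model

**Definition 1.** An annotator with *presence criterion* $\gamma\in(0,1]$ answers "present" if $q$ contains at least the fraction $\gamma$ of the event, and "absent" otherwise. Thus the answer is "present" exactly when $x(t)\ge m$, where $m=\gamma d_e$.

### 2.3 Label Accuracy

**Definition 2.** The *label accuracy* is the proportion of $q$ on which the answer is true:

$$
F(e_t,q,\gamma)=
\begin{cases}
x(t)/d_q, & \text{if } x(t)\ge m,\\
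1-x(t)/d_q, & \text{if } x(t)<m.
\end{cases}
$$

## 3 The Accuracy and Cost of FIX Weak Labeling

Section 3.1 states the four main theorems and the idea behind each proof. Section 3.2 records their consequence for a whole recording.

### 3.1 The Expected Label Accuracy given Overlap

The quantity of interest is

$$
f(d_q)=\frac{A}{L},\qquad\text{where}\quad A=\int_0^L F(e_t,q,\gamma)\,\mathrm dt .
$$

The following theorems hold for every $d_e>0$ and $\gamma\in(0,1]$. They are numbered as in Martinsson et al. (2025).

**Theorem 1.** For every $d_q>0$,

$$
f(d_q)=
\begin{cases}
\dfrac{d_e\,(2\gamma d_q-2\gamma^2d_e+d_q)}{d_q\,(d_e+d_q)}, & \text{if } d_q\ge\gamma d_e,\\[3mm]
\dfrac{d_q}{d_e+d_q}, & \text{if } d_q<\gamma d_e.
\end{cases}
\tag{1}
$$

*Proof.* The proof is in Appendix A.1. Always answering "present" would give $A=d_e$, and we correct this value at the offsets where the answer is "absent". ∎

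**Theorem 2.** The function $f$ has exactly one maximizer on $(0,\infty)$, namely

$$
d_q^*=\gamma d_e\,\frac{2\gamma+\sqrt{4\gamma^2+4\gamma+2}}{2\gamma+1}.
\tag{2}
$$

**Theorem 3.** The maximum of $f$ is attained in the range $d_q\ge\gamma d_e$ and equals

$$
f^*(\gamma)=2\gamma\left(2\gamma+1-\sqrt{4\gamma^2+4\gamma+2}\right)+1.
\tag{3}
$$

*Proof of Theorems 2 and 3.* The proof is in Appendix A.2. We write the first branch of Eq. 1 as a constant minus a weighted square, and read off both answers. ∎

**Theorem 4.** On a recording of length $T$, FIX attains the accuracy $f^*(\gamma)$ with $B^*_{\mathrm{FIX}}=T/d_q^*$ queries.

*Proof.* With $B$ queries the segments have length $T/B$, so Theorem 2 applies. As in the original statement, $B$ is not rounded to an integer. ∎

### 3.2 Multiple Events of Stochastic Length

The passage to a whole recording is already short in Martinsson et al. (2025, Theorem 5), and we repeat their argument for completeness. They neglect effects at the ends of the recording. We make this precise by joining the ends into a circle of length $T$ and placing the query uniformly on it, independently of the events.

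**Theorem 5.** Suppose that the recording contains $M$ events, each with length distribution $p$, and that all gaps between events are at least $d_q$. Then the expected label accuracy over all query positions is $1-\frac MT\,\mathbb E_{d_e\sim p}[N(d_e)]$, where

$$
N(d_e)=
\begin{cases}
d_q-2\gamma d_e+2\gamma^2d_e^2/d_q, & \text{if } d_q\ge\gamma d_e,\\
d_e, & \text{if } d_q<\gamma d_e.
\end{cases}
$$

*Proof.* Condition on the events. A query meets at most one of them, and its accuracy is $1$ if it meets none. Over the positions that meet a given event, $1-F$ integrates to $L-A$, which is $N(d_e)$ by Theorem 1. Sum over the events, divide by $T$ and take expectations. ∎

The original statement displays only the first branch of $N$. It should be read with the condition that $\gamma d_e\le d_q$ almost surely, since that branch alone would give a negative accuracy for small $d_q$.

## 4 Related Work

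### 4.1 Weak Labeling of Events in Time

Martín-Morató and Mesaros (2023) reconstruct event timings from crowdsourced weak labels on overlapping segments. Martinsson et al. (2024) use the annotator of Definition 1 to compare fixed, adaptive and oracle segmentations experimentally. The closest work is Martinsson et al. (2025), whose Appendices A.1–A.3 contain the only earlier proof of Theorems 1–3 that we know of. We keep their starting point $f=A/L$.

### 4.2 Overlap Integrals and Maximizing Ratios

Both of our tools are classical. The overlap of two sets, integrated over all translations of one of them, is the product of their measures. This is a basic formula of integral geometry (Schneider and Weil, 2008, Chapter 5), and Eq. 4 below is its case for two intervals. Certifying the maximum $\lambda$ of a ratio $P/Q$ through the sign of $P-\lambda Q$ is standard in fractional programming (Jagannathan, 1966; Dinkelbach, 1967). We prove the instances we need directly.

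### 4.3 What This Work Simplifies

Table 1 compares the two arguments.

| Result | Martinsson et al. (2025) | This paper |
|---|---|---|
| Theorem 1, $d_q\ge\gamma d_e$ | Two orderings of $d_e$ and $d_q$, each with five areas and tabulated breakpoints | Total overlap and one linear integral |
| Theorem 1, $d_q<\gamma d_e$ | A further area calculation | The same total overlap |
| Theorem 2 | Quotient rule, quadratic formula and six steps of boundary analysis | One square and the bounds $1<\kappa<2$ |
| Theorem 3 | Substitution, then a radical identity left to expansion or computer algebra | The constant term of the same identity |

*Table 1: The steps in each proof. The constant $\kappa$ is defined in Appendix A.2.*

## 5 Discussion

**Why the cases disappear.** The ordering of $d_e$ and $d_q$ determines the height and width of the plateau in the graph of $x(t)$. The annotator's answer is constant on that plateau, so the plateau enters $A$ only through the total overlap. That total is $d_ed_q$ in either ordering.

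**Where the square comes from.** For any number $k$,

$$
k^2d_qL-(kd_q-2m)^2=k(k+4\gamma)\,d_ed_q-4m^2 .
$$

On the first branch of Eq. 1 we have $2d_qA=(4\gamma+2)d_ed_q-4m^2$. Only one coefficient has to be matched, and $\kappa$ is the positive $k$ that matches it.

**A shorter form of the answer.** In terms of $\kappa$, Eqs. 2 and 3 become $d_q^*=2\gamma d_e/\kappa$ and $f^*=\kappa^2/2$. For $\gamma=1/2$ we have $\kappa=\sqrt5-1$. This gives $d_q^*\approx0.81\,d_e$ and $f^*=3-\sqrt5\approx0.76$, the values reported by Martinsson et al. (2025).

## 6 Conclusions

The main theorems on FIX weak labeling follow from two elementary identities. Eq. 6 expresses the accuracy as that of a constant answer plus an end correction. Eq. 8 expresses the same quantity as its maximum minus a weighted square, and so also gives the exact loss from any other query length $d_q\ge\gamma d_e$. Like the original analysis, the argument does not cover events that lie less than one query length apart.

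## A Appendix

Recall that $L=d_e+d_q$, $m=\gamma d_e\le d_e$ and $f=A/L$.

### A.1 Proof of Theorem 1

A point $s\in q$ lies in $e_t$ exactly when $t\in(s,s+d_e)$, which is a subinterval of $[0,L]$ of length $d_e$. Exchanging the order of integration gives

$$
\int_0^L x(t)\,\mathrm dt=d_ed_q.
\tag{4}
$$

If $d_q<m$, the answer is always "absent". Then $F=1-x/d_q$, and Eq. 4 gives $A=L-d_e=d_q$.

Now let $d_q\ge m$. For $t\in[0,L]$,

$$
x(t)=\min\{t,d_q\}-\max\{t-d_e,0\}=\min\{t,\;L-t,\;d_e,\;d_q\}.
\tag{5}
$$

Since $d_e,d_q\ge m$, the answer is "absent" exactly on the two disjoint intervals $[0,m)$ and $(L-m,L]$, where $x(t)$ equals $t$ and $L-t$ respectively. Changing an answer from "present" to "absent" adds $1-2x/d_q$ to the accuracy $x/d_q$. Hence

$$
A=\int_0^L\frac{x(t)}{d_q}\,\mathrm dt+2\int_0^m\Bigl(1-\frac{2t}{d_q}\Bigr)\mathrm dt
=d_e+2m-\frac{2m^2}{d_q}.
\tag{6}
$$

Dividing the two values of $A$ by $L$ gives Eq. 1. ∎

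### A.2 Proof of Theorems 2 and 3

Put $\kappa=\sqrt{(2\gamma+1)^2+1}-2\gamma$. The square root lies strictly between $2\gamma+1$ and $2\gamma+2$, and $(\kappa+2\gamma)^2=4\gamma^2+4\gamma+2$. Therefore

$$
1<\kappa<2,\qquad \kappa(\kappa+4\gamma)=4\gamma+2.
\tag{7}
$$

For $d_q\ge m$, Eqs. 6 and 7 give

$$
2d_qA=(4\gamma+2)d_ed_q-4m^2=\kappa^2d_ed_q+4\kappa md_q-4m^2=\kappa^2d_qL-(\kappa d_q-2m)^2,
$$

that is,

$$
\boxed{\,f(d_q)=\frac{\kappa^2}{2}-\frac{(\kappa d_q-2m)^2}{2d_qL}.\,}
\tag{8}
$$

The square vanishes only at $d_q=2m/\kappa$, which exceeds $m$ because $\kappa<2$. For $d_q<m\le d_e$ we have $f(d_q)=d_q/L<1/2<\kappa^2/2$, because $\kappa>1$. So $2m/\kappa$ is the unique global maximizer, and the maximum is $\kappa^2/2$. By Eq. 7,

$$
\frac{2m}{\kappa}=\gamma d_e\,\frac{\kappa+4\gamma}{2\gamma+1},
\qquad
\frac{\kappa^2}{2}=2\gamma(1-\kappa)+1 .
$$

Inserting the definition of $\kappa$ turns these into Eqs. 2 and 3. ∎
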